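# Transformer Depth Up-Scaling with Arbitrary Bounded Weights: The Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth up-scaling initializes a deep Transformer from a shallower one. For a base model with $L$ blocks and residual multiplier $1/L$, scaled stacking is known to preserve terminal states and adjoints up to $O(1/L)$. We determine how much can be gained by choosing the new weights freely. We study causal pre-norm Transformers of fixed width $d\ge2$ with bounded weights, softmax attention and SwiGLU layers with biases. The up-scaled model has multiplier $1/(ML)$ and at most $\kappa ML$ blocks, where $\kappa>1$ is fixed and $M>\kappa$. In the worst case over base models and bounded inputs of all lengths, the optimal terminal-state error is $\Theta(1/(L\log L))$ and the optimal Jacobian error is $\Theta(1/L)$, uniformly in $M$. The lower bounds come from a determinant identity on repeated-token prompts, which continuous-depth Transformers obey and finite-depth ones can violate. The terminal-state rate is attained by adding $o(ML)$ data-independent blocks to scaled stacking.

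## 1 Introduction

Growing a trained checkpoint in depth can substantially reduce the cost of pre-training (Du et al., 2024). One principled method treats a residual network as an Euler scheme and refines its grid (Chang et al., 2018). Anonymous (2027) analyzes this method for Transformers. Its *scaled stacking* repeats each of the $L$ blocks $M$ times and divides the residual outputs by $M$. That paper proves that terminal states and adjoints change by $O(1/L)$, uniformly in $M$, and gives the same bounds for an ODE continuation of the base model. Related damped repetitions are used at inference time by Chen et al. (2026).

Is this error caused by copying weights, or by refinement itself? The question concerns models whose blocks are all small, since padding with identity blocks is exact but refines nothing (Wu et al., 2024). A refined model has $M$ times as many parameters as its base, so one might expect other weights to do far better.

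Earlier results do not settle this. Bounds between residual networks and ODEs compare a network with a prescribed interpolation or discretization (Sander et al., 2022; Kuehn et al., 2026). Universality and interpolation theorems for Transformers let the weights or the total depth-time grow (Geshkovski et al., 2024; Cheng et al., 2025). With unrestricted residual functions, suitable smooth invertible maps factor exactly into near-identity maps (Bartlett et al., 2018). A lower bound must therefore use the architecture.

**Contributions.** For the architecture and error measures of Section 2, we prove the following.

1. Continuous-depth causal Transformers satisfy a conservation law. It yields an error bound from below for each base model, valid against all admissible new weights and all admissible ODE controls.
2. Scaled stacking can be corrected to terminal-state error $O(1/(L\log L))$ with a vanishing fraction of extra blocks.
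3. With at most $\kappa ML$ blocks and $M>\kappa$, this rate and the $O(1/L)$ Jacobian rate are optimal. Without positional encoding, the terminal-state lower bound already shows in next-token predictions on prompts of at most three tokens, over a vocabulary of size $O(d\log L)$.

Several ingredients are borrowed. Determinants obstruct controllability in Marvian's (2022) work on symmetric quantum circuits, which suggested our approach. That attention preserves constant sequences is well known and is used for a different lower bound by Furuya et al. (2026). Lie brackets are a standard tool for residual networks (Cuchiero et al., 2020). Our oscillating fields are in the spirit of Nash (1954).

## 2 Background

### Residual Transformer Dynamics

A state is a sequence $x=(x_1,\dots,x_T)$ in $\mathbb R^d$, with $d\ge2$ and norm $\|x\|=\max_t|x_t|$. Fix $\varepsilon>0$, let $\nu(u)=u/\sqrt{\varepsilon+|u|^2/d}$ be RMS normalization, and put $z_t=\nu(x_t)$. The attention and feed-forward (FFN) fields are

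$$A(x,\theta)_t=\sum_{i=1}^H O_iV_i\sum_{s\le t}\alpha^i_{ts}z_s,\qquad \alpha^i_{ts}\propto\exp\langle Q_iz_t,\Omega^{t-s}K_iz_s\rangle,$$

$$F(x,\theta)_t=W_3\big[\sigma(W_1z_t+b_1)\odot(W_2z_t+b_2)\big],\qquad \sigma(u)=\frac{u}{1+e^{-u}}.$$

The weights $\alpha^i_{ts}$ sum to one over $s\le t$. The matrix $\Omega$ is fixed and orthogonal. Rotations give rotary positional encoding, and $\Omega=I$ gives none. The heads concatenate to $d\times d$ matrices $Q,K,V,O$, with $OV=\sum_iO_iV_i$.

The parameter set $\Theta$ bounds the operator norms of $Q,K,V,O,W_1,W_2,W_3$ and the Euclidean norms of $b_1,b_2$ by a fixed $R\ge1$. Constants $c,C,L_0$ may depend on the architecture, on $R$, and on the numbers $\kappa,r$ below. They never depend on $L$, $M$, $T$ or the weights.

### Admissible Up-Scalings

Let $\mathcal T(N,\delta)$ be the set of compositions of at most $N$ blocks

$$(\mathrm{id}+\delta F(\cdot,\theta_j))\circ(\mathrm{id}+\delta A(\cdot,\theta_j)),\qquad\theta_j\in\Theta.$$

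Base models belong to $\mathcal T(L,h)$ with $h=1/L$. They satisfy Assumptions 1–3 of Anonymous (2027). For an integer growth-factor $M\ge2$ and a depth allowance $\kappa\ge1$, the admissible up-scalings are

$$\mathcal U_{M,\kappa}=\mathcal T\big(\kappa ML,\;1/(ML)\big).$$

Scaled stacking lies in $\mathcal U_{M,1}$. In general, the new weights need have no relation to the old ones. The embedding and readout are kept.

We also write $\mathcal C$ for the time-one maps of the controlled ODE of Anonymous (2027),

$$\dot x=A(x,\theta(\tau))+F\big(x+hA(x,\theta(\tau)),\theta(\tau)\big),\tag{1}$$

over all measurable controls $\theta:[0,1]\to\Theta$. The forward and backward errors are

$$\mathcal E_0(\Phi,\Psi)=\sup_{T,\ \|x\|\le1}\|\Phi(x)-\Psi(x)\|,\qquad \mathcal E_1(\Phi,\Psi)=\sup_{T,\ \|x\|\le1}\|\Phi'(x)-\Psi'(x)\|.$$

The transpose of $\Phi'(x)$ carries terminal adjoints to initial adjoints, so $\mathcal E_1$ is the error of backpropagation to the input.

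## 3 Optimal Depth Up-Scaling for Transformers

**Theorem 1 (Optimal rates).** *Fix $\kappa>1$. For $L\ge L_0$ and all integers $M>\kappa$,*

$$\sup_{\Phi\in\mathcal T(L,h)}\ \inf_{\Psi\in\mathcal U_{M,\kappa}}\mathcal E_0\asymp\frac1{L\log L},\qquad \sup_{\Phi\in\mathcal T(L,h)}\ \inf_{\Psi\in\mathcal U_{M,\kappa}}\mathcal E_1\asymp\frac1L .$$

Any $\kappa\in(1,2)$ covers all growth-factors $M\ge2$.

### 3.1 Lower Bounds via a Conservation Law

Feed a model $\Psi\in\mathcal T(N,\delta)$ the constant sequence $(a,\dots,a)$. All its hidden states are constant sequences, with values independent of $T$. Let $a_j$ be the value entering block $j$, and let $U_j$ be $\delta$ times the token Jacobian of that block's FFN at its input. Define

$$B_j=\delta\,(OV)_j\,\nu'(a_j),\qquad J_\Psi(\mu)=\prod_j(I+U_j)(I+\mu B_j),\tag{2}$$

with later blocks on the left. Since $\|\nu'\|\le\varepsilon^{-1/2}$, we have $\|B_j\|\le\beta\delta$ with $\beta=R^2/\sqrt\varepsilon$.

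For $\Psi\in\mathcal C$, define $B(\tau)$ and $U(\tau)$ in the same way without the factor $\delta$. Let $J_\Psi(\mu)$ be the time-one solution, started at $I$, of

$$\dot J=(\mu B+U+h\mu UB)J.\tag{3}$$

When $\Omega=I$, the matrix $J_\Psi(1/m)$ is the Jacobian of the last output with respect to the last input on the prompt of $m$ copies of $a$. With rotary encoding, it is a limit of directional derivatives on long prompts (Lemma 2).

**Proposition 1 (Conservation law).** *For every $\Psi\in\mathcal C$, the function $\log\det J_\Psi(\mu)$ is affine in $\mu$. In particular,*

$$\det J_\Psi(1)\,\det J_\Psi(1/3)^3=\det J_\Psi(1/2)^4.\tag{4}$$

A finite-depth model departs from this law through the power sums

$$P_r(\Psi,a)=\sum_j\operatorname{tr}B_j^r,\qquad r\ge2.$$

Set $P_r=0$ on $\mathcal C$. An accurate up-scaling must reproduce these sums.

**Theorem 2 (Lower bound for each base model).** *Fix $r\ge2$ and $\kappa\ge1$. Let $L\ge L_0$, $\Phi\in\mathcal T(L,h)$, $\Psi\in\mathcal U_{M,\kappa}\cup\mathcal C$ and $|a|\le1/2$. With $\Delta=|P_r(\Phi,a)-P_r(\Psi,a)|$,*

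$$\mathcal E_1(\Phi,\Psi)\ge c\Delta-CL^{-r},\qquad \mathcal E_0(\Phi,\Psi)\ge\frac{c\Delta-CL^{-r}}{\log L}.$$

Small blocks cannot produce large power sums. Every $\Psi\in\mathcal U_{M,\kappa}$ satisfies

$$|P_r(\Psi,a)|\le d\beta^r\kappa\,(ML)^{1-r}.\tag{5}$$

Now let the *averaging model* $\Phi^\star\in\mathcal T(L,h)$ have $V=O=RI$ and all other weights zero in each of its $L$ blocks. At $a=0$ it has $B_j=\beta hI$, so $P_r(\Phi^\star,0)=d\beta^rL^{1-r}$. Thus $\Delta\ge d\beta^r(1-\kappa M^{1-r})L^{1-r}$, which gives the following.

**Corollary 1.** *Let $M^{r-1}>\kappa$ and $L\ge L_0$. Every $\Psi\in\mathcal U_{M,\kappa}\cup\mathcal C$ satisfies*

$$\mathcal E_1(\Phi^\star,\Psi)\ge cL^{1-r},\qquad\mathcal E_0(\Phi^\star,\Psi)\ge cL^{1-r}/\log L.$$

The case $r=2$ is the lower half of Theorem 1. It also shows that no control in (1) improves the worst-case $O(1/L)$ continuation error by more than a logarithm. Larger $r$ rules out superpolynomial convergence for every fixed depth allowance.

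### 3.2 Depth Up-Scaling via Corrected Stacking

**Theorem 3 (Corrected stacking).** *Let $L\ge L_0$, $M\ge2$ and $\Phi\in\mathcal T(L,h)$. One can insert at most $ML^{7/8}$ blocks, with multiplier $1/(ML)$ and weights in $\Theta$, into the scaled stacking of $\Phi$ so that the resulting model $\Psi$ satisfies*

$$\mathcal E_0(\Phi,\Psi)\le\frac{C}{L\log L}.$$

The leading error of stacking contains terms such as $A'A$. Short sequences of new blocks can produce Lie brackets of sublayer fields. We approximate the error terms by such brackets to accuracy $O(1/n)$, using FFN fields that oscillate at frequency $n$. With bounded weights, these fields cost $e^{O(n)}$, so $n$ of order $\log L$ is affordable. The construction uses only the base weights.

### 3.3 Next-Token Predictions

Give each token an embedding vector and a readout vector, both of norm at most one. Its logit is the inner product of its readout vector with $\nu(\Phi(x)_T)$. Write $p_\Phi$ for the resulting next-token distribution.

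**Theorem 4 (Optimal KL rate).** *For every such vocabulary and every prompt, the model of Theorem 3 satisfies $D_{\rm KL}(p_\Phi\|p_\Psi)\le C(L\log L)^{-2}$. Conversely, let $\Omega=I$, $M>\kappa$ and $L\ge L_0$. There are a vocabulary of size $O(d\log L)$ and a distribution on prompts of length at most three such that*

$$\mathbb E\,D_{\rm KL}(p_{\Phi^\star}\|p_\Psi)\ge c(L\log L)^{-2}\qquad\text{for all }\Psi\in\mathcal U_{M,\kappa}\cup\mathcal C.$$

If the target distribution is $p_{\Phi^\star}$, the base model is a global minimizer of cross-entropy. The lower bound is then an excess loss that no further training of the blocks within $\Theta$ can remove.

## 4 Examples

**One attention layer.** Take $\Omega=I$, $R=\varepsilon=1$ and the averaging model with $L=1$. At $a=0$ it has $J(\mu)=(1+\mu)I$, so the two sides of (4) have ratio $(2048/2187)^d$. Identity (4) holds for every weight bound and every FFN width. Hence this layer is not a $C^1$ limit of continuous-depth Transformers of the same residual width with $\Omega=I$, even if their weights diverge.

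**Other base models.** Suppose $|P_2(\Phi,a)|\ge c_0/L$ for some $|a|\le1/2$, with $c_0>0$ fixed. This can be checked from the weights and a one-token forward pass. By Theorem 2 and (5), the lower bounds of Theorem 1 then hold for $\Phi$ itself, with constants depending on $c_0$, once $M\ge2\kappa d\beta^2/c_0$.

## 5 Conclusions

In the setting studied here, the $O(1/L)$ terminal-state guarantee of scaled stacking can be improved by a factor of order $\log L$ and by no more. Its Jacobian guarantee is already optimal. Both limits arise because repeated-token prompts reveal the power sums of the attention Jacobians, and refinement shrinks those sums.

## 6 Discussions

The results are asymptotic at fixed width. The constants in Theorem 3 depend strongly on the number of parameters per block, and we do not propose the construction as a practical initializer. It uses FFN biases and slightly more than $ML$ blocks. The lower bounds need neither, and their proofs apply unchanged to other real-analytic activations such as GELU.

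We do not claim the lower bound for a fixed vocabulary, a retrained embedding table or a wider residual stream. With rotary encoding, we give no bound on the prompt length needed. For $\kappa\ge M$, we do not know whether the exponents of Corollary 1 are sharp.

## A Theoretical Analysis

### A.1 Regularity

Since $|\nu|<\sqrt d$, the fields $A$ and $F$ are bounded on all real states. Every composition below has total step size at most $100\kappa$ once $L\ge L_0$. All real trajectories therefore stay in a fixed ball $\mathcal B=\{\|x\|\le\rho\}$, on which the estimates are understood.

**Lemma 1.** *There is $r_1>0$ such that, for all $T$ and $(x,\theta)\in\mathcal B\times\Theta$, the fields $A,F$ are holomorphic and bounded by $C$ on the complex $r_1$-neighborhood of $(x,\theta)$. Their derivatives of each fixed order are bounded on the $r_1/2$-neighborhood, uniformly in $T$.*

*Proof.* The maps $\nu$ and $\sigma$ are holomorphic near real compact sets. Each attention logit $\zeta_s$ depends only on two tokens, on $\theta$, and on an orthogonal matrix. For small $r_1$, all logits therefore have $|\operatorname{Im}\zeta_s|\le\pi/4$. Then $|\sum_se^{\zeta_s}|\ge2^{-1/2}\sum_s|e^{\zeta_s}|$, so the attention weights are holomorphic and $\sum_s|\alpha^i_{ts}|\le\sqrt2$. This bounds the fields, and Cauchy's estimates bound their derivatives. ∎

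### A.2 Lower Bounds

Write $\mathbf a=(a,\dots,a)$ and $p\otimes v=(p_1v,\dots,p_Tv)$.

**Lemma 2.** *For each integer $m\ge1$ and each $\eta>0$, there are $T$ and $p\in[0,1]^T$ such that both models in Theorem 2 satisfy*

$$\big|\big(\Psi'(\mathbf a)(p\otimes v)\big)_T-J_\Psi(1/m)v\big|\le\eta|v|\qquad\text{for all }v\in\mathbb R^d.$$

*If $\Omega=I$, one can take $T=m$, $p=(0,\dots,0,1)$ and $\eta=0$.*

*Proof.* At a constant sequence, all value vectors of a head are equal. The variations of its attention weights sum to zero, so they do not contribute to the derivative. Hence

$$\big(A'(\mathbf a_j)(p\otimes v)\big)_t=\sum_iO_iV_i\nu'(a_j)v\sum_{s\le t}\alpha^i_{ts}p_s.\tag{6}$$

If $\Omega=I$, then $\alpha^i_{ts}=1/t$, and the stated $p$ satisfies $\sum_s\alpha^i_{ts}p_s=p_t/m$. The chain rule gives (2), or (3) for the ODE, with $\mu=1/m$.

For general $\Omega$, take $p_t=(t/T)^{m-1}$. The weights are proportional to $g_{t-s}$, where $g_l=\exp\langle u,\Omega^lu'\rangle$ and $|u|,|u'|\le R\sqrt d$. Expand

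$$g_l=\sum_{k\ge0}\frac{\langle u^{\otimes k},(\Omega^{\otimes k})^l\,u'^{\otimes k}\rangle}{k!}.$$

Cesàro means of the powers of an orthogonal matrix converge. Thus $t^{-1}\sum_{l<t}g_l$ converges, uniformly in $u,u'$, to a limit of at least $e^{-R^2d}$. Taking ratios of partial sums, the distribution function of $s/t$ under $\alpha^i_{t\cdot}$ converges to that of the uniform law on $[0,1]$, uniformly in $u,u'$. Therefore

$$\omega_t:=\sup_{u,u'}\Big|\sum_s\alpha^i_{ts}(s/t)^{m-1}-\frac1m\Big|\longrightarrow0,$$

and $\omega_t=0$ if $m=1$. It follows that

$$\max_{t\le T}\Big|\sum_s\alpha^i_{ts}p_s-\frac{p_t}m\Big|\le\max_{t\le T}\,(t/T)^{m-1}\omega_t\longrightarrow0\quad(T\to\infty).$$

By (6), each attention sublayer maps the perturbation $p\otimes v$ to $p\otimes(I+B_j/m)v$, up to an error $o(1)\delta|v|$. Each FFN sublayer maps it exactly to $p\otimes(I+U_j)v$. The step sizes have bounded sum and $p_T=1$, so Gronwall's inequality gives the claim. The same argument applies to the variational equation of (1). ∎

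**Proof of Proposition 1.** Liouville's formula for (3) gives

$$\log\det J_\Psi(\mu)=\int_0^1\operatorname{tr}U\,d\tau+\mu\int_0^1\operatorname{tr}(B+hUB)\,d\tau.$$

Every affine function $\ell$ satisfies $\ell(1)+3\ell(1/3)=4\ell(1/2)$. ∎

**Proof of Theorem 2.**

*Recovering the power sum.* For large $L$, all $B_j,U_j$ have norm at most $1/2$, and their norms have bounded sum. Thus, for $\mu\in[0,1]$, the matrices $J(\mu)$ of both models are bounded and have determinant at least $c$. Expanding $\log\det(I+\mu B_j)$ in (2) gives

$$\log\det J(\mu)=\ell(\mu)+\sum_{k=2}^r\frac{(-1)^{k-1}}k\mu^kP_k+O(L^{-r}),$$

where $\ell$ is affine and we used $\sum_j\|B_j\|^{r+1}\le Ch^r$. The same statements hold on $\mathcal C$ by Proposition 1.

The Vandermonde matrix of the points $1,1/2,\dots,1/(r+1)$ is invertible. Hence there are numbers $\gamma_m$, depending only on $r$, with

$$P_r=\sum_{m=1}^{r+1}\gamma_m\log\det J(1/m)+O(L^{-r}).$$

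The function $\log\det$ is Lipschitz on bounded sets of matrices with determinant at least $c$. Therefore

$$\Delta\le C\sum_{m=1}^{r+1}\sum_{i=1}^d\big|(J_\Phi(1/m)-J_\Psi(1/m))e_i\big|+CL^{-r}.\tag{7}$$

By Lemma 2, each summand is at most $\mathcal E_1+2\eta$. Letting $\eta\to0$ proves the first bound.

*From derivatives to values.* With $T,p$ from Lemma 2, set

$$g_{m,i}(\xi)=\Phi(\mathbf a+\xi\,p\otimes e_i)_T-\Psi(\mathbf a+\xi\,p\otimes e_i)_T.$$

A complex perturbation grows by at most a constant factor while it stays within $r_1/2$ of the real trajectory, by Lemma 1 and Gronwall's inequality. So there is a constant $r_0\in(0,1/2]$ such that $g_{m,i}$ is holomorphic and bounded by $C$ on $|\xi|\le2r_0$. Its Taylor polynomial $\bar g$ of degree $n$ is within $C2^{-n}$ of it on $[-r_0,r_0]$.

The interpolation formula of Riesz (1914) states that every trigonometric polynomial $f$ of degree at most $n$ satisfies

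$$f'(0)=n\sum_{q=1}^{2n}(-1)^{q+1}\pi_qf(\phi_q),\qquad\phi_q=\frac{(2q-1)\pi}{2n},\quad\pi_q=\frac1{4n^2\sin^2(\phi_q/2)},$$

and that $\sum_q\pi_q=1$. Apply it to $f(\phi)=\bar g(r_0\sin\phi)$, and put $\xi_q=r_0\sin\phi_q$. This gives

$$|g_{m,i}'(0)|\le Cn\Big(\sum_q\pi_q|g_{m,i}(\xi_q)|+2^{-n}\Big).$$

Choose $n=\lceil(r+1)\log_2L\rceil$ and $\eta\le L^{-r}$. Then (7) and Lemma 2 yield

$$\Delta\le C\log L\sum_{m,i,q}\pi_q|g_{m,i}(\xi_q)|+CL^{-r}.\tag{8}$$

All inputs used have norm at most one, so $|g_{m,i}(\xi_q)|\le\mathcal E_0$. ∎

### A.3 Upper Bound

Let $\delta=h/M$. Write $\Phi_k$ for the $k$-th base block and $S_k$ for its $M$ scaled copies.

**Lemma 3.** *Put $G=A+F$ and $D=(1-1/M)(F'A-\tfrac12G'G)$. Then*

$$\Phi_k-S_k=h^2D(\cdot,\theta_k)+O(h^3),\qquad\Phi_k'-S_k'=O(h^2).$$

*Proof.* One copy equals $\mathrm{id}+\delta G+\delta^2F'A+O(\delta^3)$. After $i\le M$ copies, the state is $x+i\delta G(x)+O(h^2)$. Summing the increments gives

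$$S_k=\mathrm{id}+hG+\frac{h^2}MF'A+\frac{h^2}2\Big(1-\frac1M\Big)G'G+O(h^3).$$

The case $M=1$ is $\Phi_k$, and subtraction proves the first claim. By the chain rule, both Jacobians equal $I+hG'+O(h^2)$. ∎

Call a linear combination *$n$-bounded* if it has at most $e^{Cn}$ terms, with coefficients of absolute value at most $e^{Cn}$. The next lemma is a quantitative form of the classical extraction of polynomials from an activation function (Mhaskar, 1996).

**Lemma 4.** *For $n\ge1$, the function $u\mapsto\sin(nu_j)$ is within $Ce^{-n}$, in $C^2(|u|\le\rho)$, of an $n$-bounded combination of neurons $\sigma(\langle w,\nu(u)\rangle+b)$ with $|w|,|b|\le1$.*

*Proof.* *Reduction to powers.* The inverse $\nu^{-1}(z)=\sqrt\varepsilon\,z\,(1-\sum_iz_i^2/d)^{-1/2}$ is holomorphic on the complex ball $|z|<\sqrt d$. Choose $\rho_1<\rho_2<\rho_3<\sqrt d$ with $|\nu(u)|\le\rho_1$ for $|u|\le\rho$.

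The function $\sin(n\nu^{-1}(z)_j)$ is bounded by $e^{Cn}$ on $|z|\le\rho_3$. Its Taylor polynomial of a suitable degree $n_1=O(n)$ thus has error at most $e^{-n}$ on the complex ball $|z|\le\rho_2$. By Cauchy's estimates, this polynomial is an $n$-bounded combination of monomials. Now use

$$z_{i_1}\cdots z_{i_m}=\frac{m^m}{2^mm!}\sum_{s\in\{\pm1\}^m}s_1\cdots s_m\Big(\frac1m\sum_ls_lz_{i_l}\Big)^m,\qquad\frac{m^m}{m!}\le e^m.$$

After rescaling, the polynomial is an $n$-bounded combination of powers $\langle w,z\rangle^m$, with $m\le n_1$ and real $|w|\le1/(22\sqrt d)$. It remains to approximate $y^m$ on the complex disc $|y|\le1/22$.

*Powers from neurons.* The partial-fraction expansion of $\tanh$ gives

$$\sigma(y)=\frac y2+\sum_{k\ge1\text{ odd}}\frac{2y^2}{y^2+k^2\pi^2}.$$

The coefficient of $y^2$ is $1/4$, and that of $y^{2l}$ has absolute value at least $2\pi^{-2l}$ for $l\ge1$. Hence the Taylor coefficients of $\psi=\sigma+\sigma'$ satisfy $\pi^{-m-1}\le|\psi_m|\le C$ for all $m\ge0$.

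Let $n_2\ge n_1$. Let $\lambda_q$ be the degree-$m$ coefficient of the $q$-th Lagrange basis polynomial for the nodes $t_q=q/n_2$, $0\le q\le n_2$. Then $\sum_q\lambda_qt_q^k=\mathbf 1_{k=m}$ for $k\le n_2$, and

$$\sum_q|\lambda_q|\le\sum_q\frac{(2n_2)^{n_2}}{q!\,(n_2-q)!}\le(4e)^{n_2}\le11^{n_2}.$$

Consequently $|\sum_q\lambda_q\psi(t_qy)-\psi_my^m|\le C2^{-n_2}$ on the disc. Replacing $\sigma'$ by a difference quotient of step $22^{-n_2}$ adds an error of the same order and leaves a combination of admissible neurons.

Divide by $\psi_m$ and sum over the powers. The total error is at most $e^{Cn}2^{-n_2}$, with $C$ independent of $n_2$. Taking $n_2$ to be a large multiple of $n$ makes this at most $e^{-n}$ and keeps the combination $n$-bounded. Cauchy's estimates give the $C^2$ bound on $|z|\le\rho_1$, and we compose with $\nu$. ∎

Call $A(\cdot,\theta)$ and $F(\cdot,\theta)$ *sublayer fields*. Matrices act on states token by token. If $X$ is a sublayer field and $\|E\|\le1$, then so is $EX$, by absorbing $E$ into the output matrix. In particular, one block implements $\mathrm{id}+\tau X$ for any $|\tau|\le\delta$. A neuron of Lemma 4 times a unit vector is also a sublayer field, obtained with $W_2=0$ and $b_2=e_1$.

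Write $[X,Y]=Y'X-X'Y$. A *four-fold bracket* is $[[[X_1,X_2],X_3],X_4]$ with sublayer fields $X_i$.

**Lemma 5.** *For sublayer fields $X_1,X_2$ and $n\ge1$, the field $X_2'X_1$ is within $C/n$ on $\mathcal B$ of an $n$-bounded combination of four-fold brackets. The combination does not depend on $T$.*

*Proof.* Let $E_{il}=e_ie_l^\top$. For each $i$ choose $j=j(i)\ne i$, which is possible because $d\ge2$. Set

$$Z_{il}=[E_{ii}X_1,E_{jl}X_2]=E_{jl}X_2'(E_{ii}X_1)-E_{ii}X_1'(E_{jl}X_2).$$

Since $E_{lj}E_{ii}=0$ and $E_{lj}E_{jl}=E_{ll}$,

$$X_2'X_1=\sum_{i,l}E_{lj}Z_{il}.\tag{9}$$

We produce the factor $E_{lj}$ with two more brackets. Fix $Z=Z_{il}$. Let $v=e_j$, or $v=e_j+e_l$ with $l\ne j$, so that $v_j=1$. Put $Y(x)_t=v\sin(nx_{t,j})/n$. Direct differentiation gives

$$[[Z,Y],Y]=Y'Y'Z-Y''(Z,Y)-2Y'Z'Y+Z''(Y,Y)+Z'Y'Y.\tag{10}$$

We have $Y=O(1/n)$ and $Y'=O(1)$, so the last three terms are $O(1/n)$ by Lemma 1. At token $t$, the first two terms sum to

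$$v\big(\cos^2(nx_{t,j})+\sin^2(nx_{t,j})\big)Z(x)_{t,j}.$$

Thus $[[Z,Y],Y]=ve_j^\top Z+O(1/n)$. The first choice of $v$ gives $E_{jj}Z$, and the difference of the two choices gives $E_{lj}Z$ for $l\ne j$.

Finally, use Lemma 4 to replace $Y$ by an $n$-bounded combination of FFN fields. Since $Y''=O(n)$, this changes (10) by $O(ne^{-n})=O(1/n)$. Expand the brackets by bilinearity and substitute into (9). ∎

The next lemma is the classical iterated commutator formula (Mauhart & Michor, 1992), followed by Euler discretization.

**Lemma 6.** *Let $Z$ be a four-fold bracket and $|w|\le1$. Some composition of at most $22(1+|w|^{1/4}/\delta)$ blocks with multiplier $\delta$ equals*

$$\mathrm{id}+wZ+O\big(|w|^{5/4}+\delta|w|^{1/4}\big).$$

*Proof.* By negating one field, we may assume $w\ge0$. Suppose $\chi_s=\mathrm{id}+s^kY_s$ is a composition of boundedly many sublayer flows of duration $\pm s$, with $Y_s$ smooth in $(s,x)$. Let $\varphi_s=\mathrm{id}+sX_s$ be the flow of a sublayer field $X_0$. By Lemma 1 and Taylor's formula, $X_s$ and $Y_s$ have bounded derivatives in $(s,x)$. Then

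$$\begin{aligned}\varphi_s\circ\chi_s-\chi_s\circ\varphi_s&=s\big(X_s\circ\chi_s-X_s\big)-s^k\big(Y_s\circ\varphi_s-Y_s\big)\\&=s^{k+1}[Y_0,X_0]+O(s^{k+2}).\end{aligned}$$

The inverse of $\chi_s\circ\varphi_s$ has Jacobian $I+O(s)$. Hence

$$(\chi_s\circ\varphi_s)^{-1}\circ\varphi_s\circ\chi_s=\mathrm{id}+s^{k+1}[Y_0,X_0]+O(s^{k+2}).$$

Starting from one flow, three such steps use $4$, $10$ and $22$ flows and give $\mathrm{id}+s^4Z+O(s^5)$. Take $s=w^{1/4}$ and replace each flow by $\lceil s/\delta\rceil$ Euler steps. This adds an error $O(s\delta)$. ∎

**Proof of Theorem 3.** Let $1\le n\le L$ be chosen below. Split the base blocks into $n$ consecutive groups $\mathcal I$, each of size at most $2L/n$. Write $\Phi_{\mathcal I}$ and $S_{\mathcal I}$ for the base and stacked maps of a group.

*The error of a group.* Replace the blocks one at a time. Within a group, states move by $O(1/n)$, and compositions of base blocks have Jacobian $I+O(1/n)$. Lemma 3 therefore gives

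$$\Phi_{\mathcal I}(x)-S_{\mathcal I}(x)=h^2\sum_{k\in\mathcal I}D(S_{\mathcal I}(x),\theta_k)+O(h/n^2).$$

Round each $\theta_k$ to a $1/n$-net of $\Theta$ with at most $(Cn)^{\dim\Theta}\le e^{C'n}$ points. At each net point, $D$ is a combination of $A'A$, $A'F$, $F'A$ and $F'F$, to which we apply Lemma 5. Each of these two operations changes $D$ by $O(1/n)$. Collecting the terms that belong to the same net point, we get

$$\Phi_{\mathcal I}=\Big(\mathrm{id}+\sum_qw_qZ_q\Big)\circ S_{\mathcal I}+O(h/n^2),$$

with at most $e^{Cn}$ four-fold brackets $Z_q$ and $|w_q|\le he^{Cn}$.

*The correction.* After $S_{\mathcal I}$, insert the blocks of Lemma 6 for each $w_qZ_q$ in turn. Their composition equals

$$\mathrm{id}+\sum_qw_qZ_q+O(e^{Cn}h^{5/4}),$$

because $\delta\le h$ and the interactions between different $q$ contribute $O(e^{Cn}h^2)$.

*Summing over groups.* Compositions of base blocks have bounded Lipschitz constants, so the errors of the $n$ groups add up to a constant factor. Since $h^{1/4}/\delta\ge1$, there is a constant $C_1$ such that $|w_q|\le he^{C_1n}$,

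$$\mathcal E_0\le Ch/n+e^{C_1n}h^{5/4},$$

and at most $e^{C_1n}h^{1/4}ML$ blocks are inserted.

Take $n=\lfloor(\log L)/(8C_1)\rfloor$, so that $e^{C_1n}\le L^{1/8}$. Then $|w_q|\le1$, at most $ML^{7/8}$ blocks are inserted, and $\mathcal E_0\le C/(L\log L)+L^{-9/8}$. ∎

### A.4 Optimal Rates

**Proof of Theorem 1.** The lower bounds are Corollary 1 with $r=2$. The model of Theorem 3 lies in $\mathcal U_{M,\kappa}$ once $1+L^{-1/8}\le\kappa$, which gives the upper bound on $\mathcal E_0$.

For $\mathcal E_1$, use scaled stacking, as in Anonymous (2027). By Lemma 3, corresponding states differ by $O(h)$. Since $\Phi_k''=O(h)$, corresponding block Jacobians differ by $O(h^2)$. Telescoping the product of the $L$ Jacobians gives $\mathcal E_1=O(h)$. ∎

**Proof of Theorem 4.** The Hessian form of log-sum-exp is a variance. Hence logit vectors $y,y'$ have KL divergence at most $\frac12\|y-y'\|_\infty^2$. This is at most $C\mathcal E_0^2$, which proves the upper bound.

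For the lower bound, take $n,\xi_q,\pi_q$ from the proof of Theorem 2, with $r=2$ and $a=0$. The vocabulary contains a token $o$ whose embedding and readout vectors are zero. For $i\le d$ and $q\le2n$, it contains a token $(i,q)$ with embedding $\xi_qe_i$ and readout vector $(-1)^qe_i$.

Draw $m\in\{1,2,3\}$ and $i$ uniformly, and draw $q$ with probability $\pi_q$, all independently. The prompt is $m-1$ copies of $o$ followed by $(i,q)$. The last states $u,u'$ of the two models then differ by $g_{m,i}(\xi_q)$. By (8) and $\Delta\ge c/L$,

$$\mathbb E|u-u'|\ge\frac c{L\log L}.$$

Let $z=\nu(u)$. The tokens with readout vector $\pm e_i$ have total probability

$$p_i^\pm=\frac{ne^{\pm z_i}}{1+2n\sum_l\cosh z_l}\ge c,$$

and $z_i=\frac12\log(p_i^+/p_i^-)$. The map $\nu^{-1}$ is Lipschitz on the image of $\{|u|\le\rho\}$. Thus $|u-u'|$ is at most $C$ times the total variation distance between the two predictions. Pinsker's and Jensen's inequalities give

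$$\mathbb E\,D_{\rm KL}(p_{\Phi^\star}\|p_\Psi)\ge c\,\big(\mathbb E|u-u'|\big)^2\ge\frac c{(L\log L)^2}.\qquad∎$$
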